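\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\wtf}{\widetilde f}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fg}{\mathfrak g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\inj}{inj}
\newcommand{\convdist}{\stackrel{\cal D}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Cancellation of curvature bias in $k$-nearest neighbor density estimation on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $k$-nearest neighbor density estimator without volume correction on a Riemannian manifold, and ask how far a density can cancel the curvature bias throughout an open set. In every dimension $d\ge4$ we construct a nonflat manifold and a density for which the cancellation is exact on an open set: the probability of each small geodesic ball equals its Euclidean volume times the density at its center. On that set the estimator is $\sqrt n$-consistent when $k$ is a small fixed fraction of $n$. We then solve the problem for all products $N\times\R^\ell$, $\ell\ge1$, with $N$ a nonflat irreducible symmetric space. Exact cancellation is possible if and only if $N$ is a compact Lie group or the dual of one. Otherwise the highest possible order of the bias is $6$, except for $\C P^{33}$ and its dual, where it is $8$. On nonflat Einstein manifolds it is $4$. These orders give sharp lower bounds for the rate of convergence when $k\to\infty$ and $k/n\to0$.
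\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $\R^d$. Loftsgaarden and Quesenberry (1965) estimated $f(p)$ by
$$
\frac{k}{n\,\omega_d\,H_n^d(p)},
$$
where $\omega_d$ is the volume of the unit ball and $H_n(p)$ is the $k$-th smallest distance from $p$ to the observations.

This formula uses only distances, so it can be applied to directions, rotations, covariance matrices and other data on a Riemannian manifold. However, a geodesic ball of radius $r$ need not have volume $\omega_dr^d$. Pelletier (2005) compensated for this in kernel estimators by means of the volume density function $\theta_p$, and Henry, Mu\~noz and Rodriguez (2011) combined his weights with a nearest neighbor bandwidth. In their Theorem 3.2.3 they also treated the uncorrected estimator above. For $k=O(n^{4/(d+4)})$ they obtained a normal limit whose mean involves both the second derivatives of $f$ and the scalar curvature. The fastest rate allowed by that theorem is $n^{-2/(d+4)}$.

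Since the bias has two sources, one may offset the other. We ask how far this can improve the range of $k$ and the rate. The answer depends on how accurately the identity
\begin{equation}\label{exact}
P(B_r(p))=\omega_d\,r^d f(p)
\end{equation}
can hold for small geodesic balls $B_r(p)$. For a single center $p$ it suffices to take $f$ proportional to $1/\theta_p$. The problem is to find one density that serves all the centers in an open set.

For constant $f$, Gray and Vanhecke (1979) conjectured that (\ref{exact}) forces the metric to be flat. They proved this in several cases, including $d\le3$ and Einstein metrics; see Park (2024) for recent work. They also found nonflat examples with relative error $O(r^8)$, and Kowalski (1980) reached $O(r^{16})$. For general $f$, the leading error is a weighted scalar curvature, studied for instance by Deng (2021). In statistics, Terrell and Scott (1992) removed the leading bias in $\R^d$ by adapting the shape of the neighborhoods. Recent results on manifolds, such as Berenfeld and Hoffmann (2021) and Bae and Polonik (2026), give rates over smoothness classes and second order expansions. We know of no earlier nonflat example, with or without a density, in which (\ref{exact}) holds exactly on an open set.

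We construct such examples in every dimension $d\ge4$. Thus the analogue of the Gray--Vanhecke conjecture for manifolds with density, read as a local statement, is false. We also prove lower bounds that determine the best possible order of the bias on nonflat Einstein manifolds and on every product of an irreducible symmetric space with a Euclidean space. These results concern the most favorable density on an open set. They are not minimax statements, and they do not settle the conjecture for constant $f$.

Section 2 collects the geometric notions and defines the estimator. Section 3.1 relates the order of the bias to the limit distribution, Section 3.2 gives the construction, and Section 3.3 the lower bounds. Section 4 applies the results to some usual sample spaces. All proofs are deferred to the Appendix.

\section{Preliminaries and the estimator}

Throughout, $(M,g)$ is a smooth, connected and complete Riemannian manifold of dimension $d\ge2$, with injectivity radius $\inj M>0$. We write $d_g$ for the distance, $\tau$ for the scalar curvature and $\Delta=\operatorname{div}\nabla$. For $v\in T_pM$, let $R_v=R(\cdot,v)v$ be the Jacobi operator and put $q_j(v)=\tr R_v^j$. The volume density $\theta_p(\exp_pv)$ is the Jacobian of $\exp_p$ at $v$. It has the expansion (see Gray and Vanhecke (1979))
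\begin{equation}\label{theta}
\log\theta_p(\exp_pv)=-\frac{\Ric(v,v)}6-\frac{\nabla_v\Ric(v,v)}{12}
-\frac{\nabla^2_{vv}\Ric(v,v)}{40}-\frac{q_2(v)}{180}+O(|v|^5).
\end{equation}
We call $M$ Einstein if $\Ric=\rho g$ for a constant $\rho$.

By an \emph{irreducible symmetric space} we mean one that is simply connected and not flat. Such a space is Einstein, its isotropy groups act irreducibly on the tangent spaces, and
\begin{equation}\label{thetasym}
\theta_p(\exp_pv)=\det\frac{\sin\sqrt{R_v}}{\sqrt{R_v}} .
\end{equation}
We say that it is of \emph{group type} if it is a compact simple Lie group $G$ with a bi-invariant metric, or the noncompact dual $G_{\C}/G$. The smallest examples are $S^3$ and the hyperbolic space $H^3$. Our reference for symmetric spaces and their classification is Helgason (1978).

\subsection{The estimator}

Let $X_1,\dots,X_n$ be independent, with a common law $P$ that has density $f$ with respect to the Riemannian volume. As in Henry, Mu\~noz and Rodriguez (2011), put
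$$
\wtf_n(p)=\frac{k_n}{n\,\omega_d\,\zeta_n^d(p)},\qquad \zeta_n(p)=\min\{H_n(p),\inj M\},
$$
where $H_n(p)$ is computed with $d_g$ and $k=k_n$. When $f(p)>0$, the bias is governed by
$$
Q(p,r)=\frac{P(B_r(p))}{\omega_d\,r^df(p)} .
$$
We say that $f$ has \emph{order} $\nu>0$ at $p$ if $Q(p,r)=1+cr^\nu+o(r^\nu)$ as $r\to0$, for some $c\ne0$.

\head{Remark 2.1.1.} If $f$ is of class $C^2$ near $p$, Taylor's formula and (\ref{theta}) give
\begin{equation}\label{second}
Q(p,r)=1+\frac{r^2}{2(d+2)}\left(\frac{\Delta f(p)}{f(p)}-\frac{\tau(p)}3\right)+o(r^2).
\end{equation}
The mean printed in Theorem 3.2.3 of Henry, Mu\~noz and Rodriguez (2011) differs from this in the sign of $\tau$ and by a factor $2$ in the Laplacian term. We do not use that expression.

\section{Asymptotic results}

We work under the following assumptions.
\begin{enumerate}
\item[$H1.$] The density $f$ is positive and of class $C^2$ on a nonempty open set $U\subset M$.
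\item[$H2.$] The integers $k_n$ are not random, $k_n\to\infty$ and $k_n/n\to0$.
\end{enumerate}

\subsection{Asymptotic normality}

We are interested in the range of $k_n$ for which
\begin{equation}\label{clt}
\sqrt{k_n}\left(\frac{\wtf_n(p)}{f(p)}-1\right)\convdist{\cal N}(0,1).
\end{equation}
The next proposition reduces this question to geometry. It rests on the usual order statistics argument; compare Mack and Rosenblatt (1979).

\head{Proposition 3.1.1.} \textsl{Assume $H1$ and let $p\in U$.
\begin{enumerate}
\item[a)] Suppose that $f$ has order $\nu$ at $p$ and that $H2$ holds. Then (\ref{clt}) holds if and only if $k_n=o(n^{2\nu/(d+2\nu)})$. Moreover,
$$
\Pr\big(|\wtf_n(p)-f(p)|\le\varepsilon_n\big)\to0\quad\mbox{whenever }\varepsilon_n=o(n^{-\nu/(d+2\nu)}),
$$
and the error is $O_P(n^{-\nu/(d+2\nu)})$ if $k_n\asymp n^{2\nu/(d+2\nu)}$.
\item[b)] Suppose that $Q(p,r)=1$ for $0<r\le r_0$, where $r_0<\inj M$. Then (\ref{clt}) holds for every sequence satisfying $H2$. If instead $k_n/n\to\alpha$ with $0<\alpha<P(B_{r_0}(p))$, then
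$$
\sqrt n\,\big(\wtf_n(p)-f(p)\big)\convdist{\cal N}\Big(0,\frac{1-\alpha}{\alpha}f^2(p)\Big).
$$
\end{enumerate}}

\subsection{Exact cancellation}

The following theorem shows that case b) can occur at every point of a curved open set. We write $\Delta_0$ for the Laplacian of $\R^\ell$.

\head{Theorem 3.2.1.} \textsl{Let $M=N\times\R^\ell$, where $\ell\ge1$ and $N$ is a product of irreducible symmetric spaces of group type. Fix $o\in N$. Suppose that on an open set $U\subset B_{\inj N}(o)\times\R^\ell$ the density is
\begin{equation}\label{density}
f(x,y)=\frac{\eta(y)}{\sqrt{\theta_o(x)}},\qquad\mbox{where }\eta>0\mbox{ and }\Delta_0\eta=\frac\tau6\,\eta .
\end{equation}
Then $P(B_r(p))=\omega_dr^df(p)$ for all $p=(x,y)$ and $r>0$ such that $B_r(p)\subset U$ and $d_g(o,x)+r<\inj N$. If $\tau=0$, the same holds with $\ell=0$ and $\eta$ constant.}

\head{Remark 3.2.2.} Near $y=0$ one can take $\eta$ proportional to $\exp(y_1\sqrt{\tau/6})$ if $\tau\ge0$, and to $\cos(y_1\sqrt{-\tau/6})$ if $\tau<0$. In particular, $S^3\times\R^{d-3}$ gives an example in each dimension $d\ge4$.

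The construction is local, so it transfers to any manifold locally isometric to $M$. By filling the manifold, up to a null set, with disjoint small balls and using a solution on each, we obtain a density for which case b) holds at almost every point. On a closed manifold with constant $\tau\neq0$ an exceptional set is unavoidable, as one sees by integrating the equation $\Delta f=\tau f/3$ that results from (\ref{second}).

\subsection{Lower bounds}

Outside the group type, the cancellation stops at an order that we can identify.

\head{Theorem 3.3.1.} \textsl{Define $\nu$ in the following three cases.
\begin{enumerate}
\item[i)] If $M$ is Einstein and not flat, let $\nu=4$.
\item[ii)] If $M$ is locally isometric to $N\times\R^\ell$, where $\ell\ge1$ and $N$ is an irreducible symmetric space that is neither of group type nor one of those in iii), let $\nu=6$.
\item[iii)] If $M$ is locally isometric to $N\times\R^\ell$, where $\ell\ge1$ and $N$ is $\C P^{33}$ or the complex hyperbolic space $\C H^{33}$, with any scaling, let $\nu=8$.
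\end{enumerate}
Then every density satisfying $H1$ has order at most $\nu$ at each point of a dense open subset of $U$. Moreover, there are $f$ and $U$ satisfying $H1$ such that $f$ has order exactly $\nu$ at every point of $U$.}

\medskip
By Proposition 3.1.1, under $H1$ and $H2$ the best rate that can hold throughout an open set of such a manifold is exactly $n^{-\nu/(d+2\nu)}$. Together with Theorem 3.2.1, this gives a characterization.

\head{Corollary 3.3.2.} \textsl{Let $M$ be locally isometric to $N\times\R^\ell$, with $\ell\ge1$ and $N$ an irreducible symmetric space. The following are equivalent.
\begin{enumerate}
\item[a)] $N$ is of group type.
\item[b)] For some $f$ and $U$ satisfying $H1$, (\ref{clt}) holds at all $p\in U$ for every sequence satisfying $H2$.
\item[c)] For some $f$ and $U$ satisfying $H1$, (\ref{clt}) holds at all $p\in U$ for $k_n=\lceil n^{16/(d+16)}\rceil$.
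\end{enumerate}}

On closed surfaces no symmetry is needed, provided that the density is regular everywhere.

\head{Theorem 3.3.3.} \textsl{Let $M$ be a closed nonflat surface and assume $H1$ with $U=M$. Then $f$ has order at most $4$ at each point of some nonempty open set. The number $4$ cannot be lowered: for a suitable metric and smooth positive density on $S^2$, $Q(p,r)=1+O(r^4)$ at every point.}

\section{Examples}

\subsection{Spherical cylinders}

On $S^3\times\R$, put $t=d_g(o,x)$ and
$$
f(x,y)=\frac1{8\pi^2}\,\frac{t}{\sin t}\,e^{-|y|}.
$$
This is a probability density. By Theorem 3.2.1,
$$
P(B_r(x,y))=\frac{\pi^2}2\,r^4f(x,y)\qquad\mbox{for }r<\min\{\pi-t,|y|\}.
$$
The leading bias of the estimators with Pelletier's correction is proportional to $\Delta f$, which here equals $2f$. For this density, therefore, it is the correction that introduces a bias.

Among the spheres $S^m$, $m\ge2$, only $S^3$ is of group type. The table compares the usual rate with the best rate attainable on an open set.
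\begin{center}
\begin{tabular}{lcccc}
 & $S^2$ & $S^2\times\R$ & $S^3\times\R$ & $S^4\times\R$\\ \hline
highest order & $4$ & $6$ & exact & $6$\\
$n^{-2/(d+4)}$ & $n^{-1/3}$ & $n^{-2/7}$ & $n^{-1/4}$ & $n^{-2/9}$\\
best rate under $H2$ & $n^{-2/5}$ & $n^{-2/5}$ & $k_n^{-1/2}$, any $k_n=o(n)$ & $n^{-6/17}$
\end{tabular}
\end{center}
On $S^2\times\R$, order $6$ is attained by $u(x)\exp(y\sqrt{8/15})$, where $u$ is any positive local solution of $\Delta u=2u/15$.

\subsection{Covariance matrices, rigid motions and shapes}

Give the positive definite $a\times a$ matrices, $a\ge2$, the metric $\tr\big((\Sigma^{-1}d\Sigma)^2\big)$. The real symmetric ones form $SL(a,\R)/SO(a)\times\R$, so the highest order is $6$. The Hermitian ones form $SL(a,\C)/SU(a)\times\R$, where exact cancellation is possible. It is also possible on the unitary group $U(a)$ with a bi-invariant metric, and on the space of rigid motions $SO(3)\times\R^3$ with the product metric.

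The shapes of $a\ge3$ planar landmarks form $\C P^{a-2}$. If the logarithm of the size is added as a Euclidean factor, the highest order is $6$ for every $a\neq35$, and it is $8$ for $a=35$.

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition 3.1.1.}

The function $r\mapsto P(B_r(p))$ is continuous. Hence $W_n=P(B_{H_n(p)}(p))$ is the $k_n$-th order statistic of $n$ uniform variables. If $k_n\to\infty$ and $k_n/n\to\alpha\in[0,1)$, the central limit theorem for order statistics gives
$$
Z_n=\sqrt{k_n}\left(\frac{k_n}{nW_n}-1\right)\convdist{\cal N}(0,1-\alpha).
$$
On the event $H_n(p)\le\inj M$ we have
$$
\frac{\wtf_n(p)}{f(p)}=\frac{k_n}{nW_n}\,Q(p,H_n(p)).
$$
In b), $H_n(p)\le r_0$ with probability tending to one, and both claims follow.

In a), put $h_n^d=k_n/(n\omega_df(p))$. Then $H_n(p)/h_n\to1$ in probability, and so
$$
\sqrt{k_n}\left(\frac{\wtf_n(p)}{f(p)}-1\right)=Z_n+c\,\beta_n(1+o_P(1)),\qquad\beta_n=\sqrt{k_n}\,h_n^\nu .
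$$
Up to a constant, $\beta_n$ is a positive power of $k_n/n^{2\nu/(d+2\nu)}$. This gives the criterion for (\ref{clt}) and the upper bound. For the lower bound, pass to a subsequence along which $\beta_n\to\beta\in[0,\infty]$. If $\beta<\infty$, the limit law is continuous and $\sqrt{k_n}\,\varepsilon_n\to0$. If $\beta=\infty$, the error divided by $h_n^\nu$ tends to $cf(p)\ne0$ in probability, while $\varepsilon_n/h_n^\nu\to0$. $\square$

\subsection*{Proof of Theorem 3.2.1.}

Put $\varphi=\theta_o^{-1/2}$ and $J(v)=\theta_x(\exp_xv)^{1/2}$ for $v\in T_xN$. Let $G_x$ be the connected isotropy group at $x$, with its Haar probability measure. We use two classical facts:
\begin{gather}
\Delta_vJ=-\frac\tau6\,J,\label{helm}\\
\int_{G_x}\varphi(\exp_x(\sigma v))\,d\sigma=\frac{\varphi(x)}{J(v)}\qquad\mbox{if }d_g(o,x)+|v|<\inj N.\label{mean}
\end{gather}
Here $\Delta_v$ is the Euclidean Laplacian of $T_xN$. The special role of $\theta^{-1/2}$ on groups is also familiar from the exact formula for their propagators; see Dowker (1971). Both facts pass to products, so we verify them for one factor.

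Let $N=G$ be compact. By Kirillov's character formula for the trivial representation (see Kirillov (2004)), $J$ is the Fourier transform of the invariant probability measure on a coadjoint orbit. The orbit lies on a sphere, so $J$ is an eigenfunction of $\Delta_v$. The dual space has the function $J(iv)$ in place of $J(v)$, which is again an eigenfunction. In both cases $J=1-\Ric(v,v)/12+O(|v|^4)$, so the eigenvalue is $-\tau/6$. This is (\ref{helm}).

On $G_{\C}/G$, Harish-Chandra's formula shows that $\varphi$ is the spherical function with parameter $0$, and (\ref{mean}) is the functional equation of spherical functions (Helgason (1984), Chapter IV). On $G$, Dooley and Wildberger (1993) proved that the map $\mu\mapsto\exp_*(J\mu)$ preserves the convolution of compactly supported $\Ad$-invariant measures. For the measures on the orbits of $w$ and $v$, this says that
$$
J(w)J(v)\int_GF(e^we^{\Ad_\sigma v})\,d\sigma=\int_GJ(w+\Ad_\sigma v)\,F(e^{w+\Ad_\sigma v})\,d\sigma
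$$
for every continuous class function $F$. Take $o$ to be the identity, $x=e^w$ with $|w|=d_g(o,x)$, and $F=\varphi$ on the closed ball of radius $|w|+|v|$ about $o$. The right side equals $1$, which is (\ref{mean}).

Now we compute in normal coordinates at $p=(x,y)$. Both $J$ and the domain of integration are invariant under $G_x$, so (\ref{mean}) gives
\begin{align*}
P(B_r(p))&=\int_{|v|^2+|z|^2<r^2}\varphi(\exp_xv)\,J(v)^2\,\eta(y+z)\,dv\,dz\\
&=\varphi(x)\int_{|v|^2+|z|^2<r^2}J(v)\,\eta(y+z)\,dv\,dz .
\end{align*}
By (\ref{density}) and (\ref{helm}), the last integrand is a harmonic function of $(v,z)\in\R^d$. By the mean value property its integral is $\omega_dr^d\eta(y)$. $\square$

\subsection*{Proof of Theorem 3.3.1.}

We replace balls by Gaussian weights, which behave well under products. The idea of making volume expansions multiplicative is that of Kowalski (1980); see also Flaim, Hupp and Sturm (2026) for Gaussian volumes on weighted manifolds.

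Let $\xi$ be a standard Gaussian vector in $T_pM$. For a smooth function $u$ and a power series $q$ on $T_pM$, define the formal series in $s$
$$
T[q]u\,(p)=E\big[q(\sqrt s\,\xi)\,(u\theta_p)(\exp_p\sqrt s\,\xi)\big]
$$
by expanding in Taylor series and taking expectations term by term. Odd terms vanish. Write $T=T[1]=1+sT_1+s^2T_2+\cdots$, where the $T_j$ are differential operators. Comparing the Gaussian and ball averages of a homogeneous polynomial, we obtain for smooth positive $f$ the asymptotic expansion
\begin{equation}\label{QT}
Q(p,r)\sim1+\sum_{j\ge1}\frac{T_jf(p)}{f(p)}\,\frac{r^{2j}}{(d+2)(d+4)\cdots(d+2j)} .
\end{equation}
In particular $T_1=\Delta/2-\tau/6$.

Let $\psi(v)=\frac{d}{dt}\big|_{t=1}\log\theta_p(\exp_ptv)$ and $\gamma_s(\exp_pv)=(2\pi s)^{-d/2}e^{-|v|^2/2s}$. The formula for the Laplacian of a radial function gives, near $p$,
$$
\partial_s\gamma_s=\tfrac12\Delta\gamma_s+\tfrac1{2s}\psi\gamma_s,\qquad|v|^2\gamma_s=(2s^2\partial_s+sd)\gamma_s .
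$$
Integrate these identities against $u$ and $qu$ respectively, cut off near $p$. Green's formula and an expansion as $s\downarrow0$ yield
\begin{equation}\label{heat}
T'=\tfrac12T\Delta+\tfrac1{2s}T[\psi],\qquad T[\,|v|^2q\,]=(2s^2\partial_s+sd)\,T[q],
\end{equation}
where the prime denotes $\partial_s$.

\medskip\noindent\emph{Reduction.} It suffices to prove two statements.
\begin{enumerate}
\item[(I)] No smooth positive $f$ on a nonempty open set satisfies $T_jf=0$ for all $1\le j\le\nu/2$.
\item[(II)] Some smooth positive $f$ on a nonempty open set satisfies $T_jf=0$ for $1\le j<\nu/2$, with $T_{\nu/2}f$ nowhere zero.
\end{enumerate}
Indeed, let $f$ satisfy $H1$ and let $V\subset U$ be open and nonempty. If $T_1f\not\equiv0$ on $V$, then by (\ref{second}) the order is $2$ on a nonempty open subset of $V$. Otherwise $f$ is smooth on $V$ by elliptic regularity. Then (I) and (\ref{QT}) give a nonempty open subset of $V$ on which the order is at most $\nu$. As $V$ is arbitrary, the first assertion follows. The function in (II), restricted to a small ball and normalized, proves the second.

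For (II) we use that $\Delta u=cu$ has a positive solution near any point, for any constant $c$: solve the Dirichlet problem with boundary value $1$ on a small ball.

\medskip\noindent\emph{Case i).} Put $A_j=Eq_j(\xi)$. By (\ref{theta}), $\psi=-\rho|v|^2/3-q_2/45+O(|v|^5)$. Hence (\ref{heat}) becomes
$$
(1+\rho s/3)\,T'=T\,T_1-sA_2/90+O(s^2).
$$
If $T_1f=0$ on an open set, it follows that $T_2f=-A_2f/180$ there. Now $A_2=E\tr R_\xi^2$ is positive wherever the curvature tensor is not zero. These points are dense, because Einstein metrics are real analytic (DeTurck and Kazdan (1981); for $d=2$ the curvature is constant). This proves (I) and (II).

\medskip\noindent\emph{Case ii).} Let $m=\dim N$. From now on $\rho$, $q_j$ and $A_j$ refer to $N$, so that the $A_j$ are constants and $A_1=m\rho=\tau\ne0$. Let $T^N$ be the series of $N$ and put $\Lambda=\Delta_N/2-\tau/6$. By (\ref{thetasym}) and the expansion of $z\cot z$, on $N$ we have
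$$
\psi=-2\sum_{j\ge1}b_jq_j,\qquad b_1=\tfrac16,\quad b_2=\tfrac1{90},\quad b_3=\tfrac1{945},\quad b_4=\tfrac1{9450}.
$$
Since $q_1=\rho|v|^2$, (\ref{heat}) gives
\begin{equation}\label{ode}
\Big(1+\frac{\rho s}3\Big)\big((T^N)'-T^N\Lambda\big)=-\frac{\rho s}3T^N\Lambda-\frac1s\sum_{j\ge2}b_jT^N[q_j].
\end{equation}
The series $T^N$ is invertible. We can therefore define differential operators $L_2,L_3,\dots$ on $N$ by writing the right side as $-T^N(sL_2+s^2L_3+\cdots)$.

The tensor $E[q_2(\xi)\,\xi\otimes\xi]$ is invariant under the isotropy group and has trace $(m+4)A_2$. By irreducibility it is $(m+4)A_2/m$ times the metric. Thus
$$
T^N[q_2]=s^2A_2\Big(1+\frac{m+4}m\,s\Lambda\Big)+O(s^4),\qquad T^N[q_3]=s^3A_3+O(s^4).
$$
As $T^N=1+s\Lambda+O(s^2)$, we find
$$
L_2=\frac\rho3\Lambda+\frac{A_2}{90},\qquad L_3=\frac{2A_2}{45m}\Lambda+\frac{A_3}{945}.
$$

On $N\times\R^\ell$ we have $T=T^Ne^{s\Delta_0/2}$, and $\Delta_0$ commutes with all the operators of $N$. With $L_1=\Lambda+\Delta_0/2=T_1$, this gives
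$$
T'=T\big\{L_1-(1+\rho s/3)^{-1}(sL_2+s^2L_3+\cdots)\big\}.
$$
Consequently, if $j\ge2$ and $L_1f=\dots=L_{j-1}f=0$ on an open set, then $T_1f=\dots=T_{j-1}f=0$ and $jT_jf=-L_jf$ there. By induction, we may replace $T_j$ by $L_j$ in (I) and (II).

The equations $L_1f=L_2f=0$ say that
\begin{equation}\label{kappa}
\Lambda f=\kappa f,\qquad\Delta_0f=-2\kappa f,\qquad\mbox{where }\kappa=-\frac{A_2}{30\rho}.
\end{equation}
They have positive local solutions of the form $u(x)\eta(y)$. Every solution satisfies
$$
L_3f=\frac{5A_1A_3-7A_2^2}{4725\,A_1}\,f .
$$
Hence case ii) follows from the next lemma, which is proved below.

\head{Lemma A.1.} \textsl{An irreducible symmetric space satisfies $5A_1A_3=7A_2^2$ if and only if it is of group type or, up to scaling, is $\C P^{33}$ or $\C H^{33}$.}

\medskip\noindent\emph{Case iii).} Scale $\C P^{33}$ so that its sectional curvatures lie in $[1,4]$. Then $m=66$ and $q_j=c_j|v|^{2j}$ with $c_j=64+4^j$. Thus $\rho=68$, $A_2=80\cdot66\cdot68$ and $\kappa=-176$.

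Put ${\cal E}=2s^2\partial_s+ms$. By (\ref{heat}), $T^N[q_j]=c_j{\cal E}^jT^N$. So (\ref{ode}) shows recursively that all the coefficients of $T^N$, and all $L_j$ with $j\ge2$, are polynomials in $\Lambda$. On solutions of (\ref{kappa}) we may substitute $\Lambda=\kappa$. By the lemma $L_2$ and $L_3$ then vanish, and $T^N=e^{\kappa s}(1+O(s^4))$. Using
$$
{\cal E}(s^ie^{\kappa s})=\big((m+2i)s^{i+1}+2\kappa s^{i+2}\big)e^{\kappa s},
$$
we read off from (\ref{ode}) that
\begin{align*}
L_4&=4b_2c_2\kappa^2+6b_3c_3\kappa(m+2)(m+4)+b_4c_4\,m(m+2)(m+4)(m+6)\\
&=\frac{991232-6127616+6893568}9\ne0 .
\end{align*}
For $\C H^{33}$, $c_j$ is multiplied by $(-1)^j$ and $\kappa$ changes sign, which leaves $L_4$ unchanged. This proves (I) and (II) with $\nu=8$. $\square$

\subsection*{Proof of Lemma A.1.}

The equation is invariant under scaling and under duality, which replaces $A_j$ by $(-1)^jA_j$. So we assume that $N$ is compact. Let $\fg=\fk\oplus\fp$ be the Cartan decomposition, with minus the Killing form as inner product.

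\medskip\noindent\emph{Step 1: the moments.} Let $(e_a)$ be an orthonormal basis of $\fp$, and put $S_a=i\ad e_a$ and $C=\sum_aS_a^2$. On $\fp$, $C$ is the Ricci operator, which equals $1/2$. Since $C$ commutes with $\ad\fk$, its eigenspaces in $\fk$ are ideals. A unit eigenvector $Y\in\fk$ with eigenvalue $x$ satisfies
\begin{equation}\label{killing}
\tr_\fp(\ad Y)^2=-x,\qquad\tr_\fk(\ad Y)^2=-(1-x).
\end{equation}
Let $C_\fk$ be equal to $C$ on $\fk$ and to $0$ on $\fp$, and put $t_j=\tr C_\fk^j$. The $S_a$ interchange the complexifications of $\fk$ and $\fp$. Hence $t_1=m/2$ and $q_j(v)=\frac12\tr_\fg(i\ad v)^{2j}$.

For $Y\in\fg$ we have $\sum_a[S_a,[S_a,\ad Y]]=\ad(CY)$, that is,
\begin{equation}\label{sandwich}
2\sum_aS_a(\ad Y)S_a=C\ad Y+(\ad Y)C-\ad(CY).
\end{equation}
In particular $\sum_aS_aS_bS_a=\frac12(C_\fk S_b+S_bC_\fk)$. Write $\langle abab\rangle=\sum_{a,b}\tr(S_aS_bS_aS_b)$, and similarly for other words. Then
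\begin{gather*}
\langle aabb\rangle=\tfrac m4+t_2,\qquad\langle abab\rangle=t_2,\\
\langle aabbcc\rangle=\tfrac m8+t_3,\qquad\langle abbacc\rangle=t_2,\qquad
\langle ababcc\rangle=\tfrac{t_2}4+\tfrac{t_3}2,\qquad\langle babcac\rangle=\tfrac{t_3}2 .
\end{gather*}
One word remains. Let $Y$ run over an orthonormal eigenbasis of $C$ in $\fk$, with eigenvalues $x_Y$. Then $\sum_{b,c}[e_b,e_c]\otimes[e_b,e_c]=\sum_Yx_Y\,Y\otimes Y$. By (\ref{killing}) and (\ref{sandwich}), $\sum_a\tr\big((S_a\ad Y)^2\big)=-x_Y(1-x_Y)$. Therefore
$$
\langle abcabc\rangle-\langle babcac\rangle=\tfrac12\sum_{a,b,c}\tr\big((S_a[S_b,S_c])^2\big)=-\tfrac12(t_2-t_3),
$$
and $\langle abcabc\rangle=t_3-t_2/2$.

In Wick's formula the two words of length four occur $2$ and $1$ times. The five words of length six occur $2,3,6,3$ and $1$ times, in the order above. With $\mu_j=2t_{j+1}/m$ we obtain
$$
A_1=\frac m2,\qquad A_2=\frac m4(1+3\mu_1),\qquad A_3=\frac m8(1+8\mu_1+15\mu_2).
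$$
Hence $5A_1A_3-7A_2^2=m^2D/16$, where
\begin{equation}\label{D}
D=75\mu_2-63\mu_1^2-2\mu_1-2=75(\mu_2-\mu_1^2)+2(1+3\mu_1)(2\mu_1-1).
\end{equation}
Write $\fk=\bigoplus\fk_i$ with $C=x_i$ on $\fk_i$. Then $\mu_1$ and $\mu_2$ are the first two moments of the probability distribution that gives weight $2x_i\dim\fk_i/m$ to $x_i$.

We now go through Cartan's list (Helgason (1978), Chapter X).

\medskip\noindent\emph{Step 2: $\fk$ is simple.} There is a single eigenvalue $m/(2\dim\fk)$, so $D=0$ if and only if $m=\dim\fk$. This holds for the groups. For $SU(a)/SO(a)$, $SU(2a)/Sp(a)$, EI, EIV, EV, EVIII and FII, the difference $m-\dim\fk$ equals $a-1$, $-2a-1$, $6$, $-26$, $7$, $8$ and $-20$, so $D\ne0$. The spheres, and $SU(a)/SO(a)$ for $a=2,4$, are real Grassmannians and are treated in Step 4.

\medskip\noindent\emph{Step 3: the other spaces that are not Grassmannians.} Here $\fk=\fk_1\oplus\fk_2$ with $\fk_2$ simple. In the Hermitian cases $\fk_1=\mathfrak u(1)$, and $x_1=1$ by (\ref{killing}). In the quaternionic cases $\fk_1=\mathfrak{sp}(1)$ acts on $\fp$ with weights $\pm1$ and on itself with weights $0,\pm2$, so $x_1=m/(m+8)$. In both cases $x_2$ is determined by $t_1=m/2$.
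\begin{center}
\begin{tabular}{lccccc}
 & $m$ & $\dim\fk_2$ & $x_1$ & $x_2$ & $D$\\ \hline
$Sp(a)/U(a)$ & $a(a+1)$ & $a^2-1$ & $1$ & $(a+2)/(2a+2)$ & $>0$\\
G & $8$ & $3$ & $1/2$ & $5/6$ & $>0$\\
FI & $28$ & $21$ & $7/9$ & $5/9$ & $>0$\\
EII & $40$ & $35$ & $5/6$ & $1/2$ & $>0$\\
EIII & $32$ & $45$ & $1$ & $1/3$ & $57/64$\\
EVI & $64$ & $66$ & $8/9$ & $4/9$ & $77/81$\\
EVII & $54$ & $78$ & $1$ & $1/3$ & $8/729$\\
EIX & $112$ & $133$ & $14/15$ & $2/5$ & $646/1875$\\
$SO(2a)/U(a)$ & $a(a-1)$ & $a^2-1$ & $1$ & $(a-2)/(2a-2)$ & $\ne0$
\end{tabular}
\end{center}
In the first four rows $\mu_1>1/2$, so $D>0$ by (\ref{D}). In the last row, with $t=a-1$,
$$
2t^4D=-10t^3+101t^2+51t-126 .
$$
This cubic changes sign on $(-2,-1)$, $(0,1)$ and $(10,11)$, so it has no integer root.

\medskip\noindent\emph{Step 4: real and quaternionic Grassmannians.} The Killing forms of $\mathfrak{so}(a)$, $\mathfrak{su}(a)$ and $\mathfrak{sp}(a)$ are $a-2$, $2a$ and $2a+2$ times the trace form, and they determine the eigenvalues through (\ref{killing}). For $SO(a+b)/SO(a)\times SO(b)$ put $(\alpha,\beta)=(a-1,b-1)$. For $Sp(a+b)/Sp(a)\times Sp(b)$ put $(\alpha,\beta)=(-2a-1,-2b-1)$. Let $w=\alpha+\beta$ and $t=\alpha\beta$, so that $w\ge1$ or $w\le-6$.

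In both families the eigenvalues are $(\beta+1)/w$ and $(\alpha+1)/w$, with weights $\alpha/w$ and $\beta/w$. Thus $\mu_1=(2t+w)/w^2$ and $\mu_2=(tw+4t+w)/w^3$, and $D=0$ reads
\begin{equation}\label{quad}
252t^2-(71w^2+48w)t+2w^2(w^2+w-6)=0 .
\end{equation}
The discriminant is $25w^2(121w^2+192w+576)$, so the last factor must be a square. It lies strictly between $(11w+8)^2$ and $(11w+19)^2$ if $w\ge1$, and strictly between $(11w+9)^2$ and $(11w+4)^2$ if $w\le-6$. Hence it equals $(11w+j)^2$ for an integer $5\le j\le18$, that is,
$$
w(22j-192)=576-j^2 .
$$
Then $j$ is even, and $w$ is an integer only for $j=6,8,10,12,16$, where $w=-9,-32,17,6,2$. For these values, the integer solutions of (\ref{quad}) are $(w,t)=(-32,32)$, $(6,1)$ and $(2,0)$. They give $(\alpha-\beta)^2=w^2-4t=896$, $32$ and $4$. Only the last is a square, and it corresponds to the group $S^3$.

\medskip\noindent\emph{Step 5: complex Grassmannians.} For $SU(a+b)/S(U(a)\times U(b))$ put $w=a+b$. The eigenvalues are $1$, $b/w$ and $a/w$, with multiplicities $1$, $a^2-1$ and $b^2-1$. Thus $\mu_1=2(ab+1)/w^2$ and $\mu_2=(ab+3)/w^2$. With $e=(a-b)^2-4$ we get
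$$
4w^4D=5w^2(11e+120)-63e^2 .
$$
Suppose that $D=0$. Then $e=5z$ for an integer $z\ne0$, and $11z+24=7c^2$ with $c=3|z|/w$. Since $c$ is rational and $7c^2$ is an integer, $c$ is an integer. It divides $3z$, and therefore it divides $72=21c^2-33z$. Reducing modulo $11$ gives $c\equiv\pm4$, so $c=4$ or $c=18$.

If $c=4$, then $(a-b)^2=44$, which is impossible. If $c=18$, then $z=204$, $w=34$ and $(a-b)^2=1024$. So $\{a,b\}=\{33,1\}$ and $N=\C P^{33}$, for which indeed $D=0$. $\square$

\subsection*{Proof of Corollary 3.3.2.}

Theorem 3.2.1 and Proposition 3.1.1 b) show that a) implies b), and b) contains c). If $N$ is not of group type, Theorem 3.3.1 gives a point of $U$ at which the order is at most $8$. By Proposition 3.1.1 a), (\ref{clt}) fails at that point for $k_n=\lceil n^{16/(d+16)}\rceil$. $\square$

\subsection*{Proof of Theorem 3.3.3.}

By (\ref{second}) we may assume that $T_1f=0$ on $M$. Then $\Delta f=\tau f/3$ and $f$ is smooth. In dimension two, (\ref{theta}) gives
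$$
\psi=-|v|^2\Big(\frac\tau6+\frac{\nabla_v\tau}8+\frac{\nabla^2_{vv}\tau}{20}+\frac{\tau^2|v|^2}{180}\Big)+O(|v|^5).
$$
Since $E[|\xi|^2\xi_i\xi_j]=4\delta_{ij}$, the coefficient of $s^2$ in $T[\psi]f$ is
$$
-\tfrac23\tau\,T_1f-\tfrac12\langle\nabla\tau,\nabla f\rangle-\tfrac15f\Delta\tau-\tfrac2{45}\tau^2f .
$$
Also $T_1\Delta f=\frac13T_1(\tau f)=\frac16f\Delta\tau+\frac13\langle\nabla\tau,\nabla f\rangle$. By (\ref{heat}), $4T_2f$ is the sum of these two expressions. Therefore
$$
-120f^4\,T_2f=\operatorname{div}(f^5\nabla\tau)+\tfrac43\tau^2f^5 .
$$
The right side has positive integral over $M$, because $\tau\not\equiv0$. Hence $T_2f\ne0$ on a nonempty open set, and the order there is $4$.

For the example, let $g_0$ be the round metric and $z$ the height function on the unit sphere. Put $g=e^{2u}g_0$ with $u=-3z/2-z^2/4$, and let $f$ be proportional to $e^z$. Then
$$
e^{2u}\,\frac{\Delta_gf}f=1-2z-z^2=\tfrac23(1-\Delta_{g_0}u)=e^{2u}\,\frac{\tau_g}3 .
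$$
So $T_1f=0$, and (\ref{QT}) gives $Q(p,r)=1+O(r^4)$ at every point. $\square$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.
\item Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. \emph{Electron. J. Stat.} 15. arXiv:1910.08477.
\item Deng, J. (2021). Curvature-dimension condition meets Gromov's $n$-volumic scalar curvature. \emph{SIGMA} 17, 013.
\item DeTurck, D. and Kazdan, J. (1981). Some regularity theorems in Riemannian geometry. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 249--260.
\item Dooley, A. H. and Wildberger, N. J. (1993). Harmonic analysis and the global exponential map for compact Lie groups. \emph{Funct. Anal. Appl.} 27, 21--27.
\item Dowker, J. S. (1971). Quantum mechanics on group space and Huygens' principle. \emph{Ann. Physics} 62, 361--382.
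\item Flaim, M., Hupp, E. and Sturm, K.-T. (2026). Gaussian volume functional, integral scalar curvature, and minimal super-Ricci flows. arXiv:2603.18942.
\item Gray, A. and Vanhecke, L. (1979). Riemannian geometry as determined by the volumes of small geodesic balls. \emph{Acta Math.} 142, 157--198.
\item Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.
\item Helgason, S. (1984). \emph{Groups and Geometric Analysis}. Academic Press.
\item Henry, G., Mu\~noz, A. and Rodriguez, D. (2011). $k$-Nearest neighbor density estimation on Riemannian manifolds. arXiv:1106.4763.
\item Kirillov, A. A. (2004). \emph{Lectures on the Orbit Method}. American Mathematical Society.
\item Kowalski, O. (1980). Additive volume invariants of Riemannian manifolds. \emph{Acta Math.} 145, 205--225.
\item Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. \emph{Ann. Math. Statist.} 36, 1049--1051.
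\item Mack, Y. P. and Rosenblatt, M. (1979). Multivariate $k$-nearest neighbor density estimates. \emph{J. Multivariate Anal.} 9, 1--15.
\item Park, J. H. (2024). 4-dimensional space forms as determined by the volumes of small geodesic balls. arXiv:2404.15665.
\item Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. \emph{Statist. Probab. Lett.} 73, 297--304.
\item Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. \emph{Ann. Statist.} 20, 1236--1265.
\end{list}

\end{document}
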